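\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=(\roman*),nosep}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\KK}{\mathbb K}
\newcommand{\LL}{\mathbb L}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Tr}{Tr}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsc{A topological lower bound for projecting onto polynomial graphs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
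\maketitle

\begin{abstract}
Bauschke, Lal and Wang showed that one quintic equation governs the projection onto the graph of the inner product, whatever the dimension. We prove a lower bound for all formulas of this kind. If $f$ is a real polynomial of degree $d\geq2$ on $\RR^n$, then the projection onto its graph has algebraic degree at least $1+(d-1)b$, where $b$ is the total mod $2$ Betti number of the set on which the leading form of $f$ does not vanish. Moreover, the Galois group is the full symmetric group. Both statements hold at almost every point, for all but finitely many weights of the vertical coordinate in the norm, and for all weights if $f$ is homogeneous. The bound is attained by the inner product, by every product of real linear forms, and by the determinant. We deduce that every nonzero $d$-linear form requires degree at least $1+(d-1)2^d$, and we list all polynomials for which a quintic suffices for every weight.
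\end{abstract}

\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 41A50, 90C26; Secondary 12F10, 14P25.

\noindent{\bfseries Keywords:} Betti number, Euclidean distance degree, Galois group, multilinear constraint, projection onto a nonconvex set.

\section{Introduction}

Our standing assumptions are that $X=\RR^n$ carries its standard inner product, that
\[
\boxed{\ f\colon X\to\RR\text{ is a polynomial of degree $d\geq 2$ with leading form $F$,}\ }
\]
and that $\beta>0$. We measure distances in $X\times\RR$ by $\|(x,\gamma)\|:=\sqrt{\|x\|^2+\beta^2\gamma^2}$, and we project onto
\[
\boxed{\ \gra f:=\{(x,\gamma)\in X\times\RR\mid \gamma=f(x)\}.\ }
\]
For $f(x,y)=\scal xy/\alpha$, this is the rectangular hyperbolic paraboloid that Elser \cite{Elser} uses to model a neuron. Bauschke, Lal and Wang \cite{BLW} determined its projection in every Hilbert space: outside two subspaces, it is a rational expression in the input and in one root of a quintic. In \cite{BLWcubic} they made the remaining cubic cases explicit and left the quintic as it stood; see also \cite{ABL} for the parabola. Can the quintic be avoided, and which other polynomials admit a formula that is as simple?

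We answer these questions through the real topology of $F$. Put
\[
\boxed{\ b(F):=\dim H_*\big(\{x\in X\mid F(x)\neq0\};\ZZ/2\big).\ }
\]
We attach to $f$ an integer $D(f)$ and prove that
\begin{equation}\label{e:main}
D(f)\geq 1+(d-1)\,b(F).
\end{equation}
For all but finitely many $\beta$, and for all $\beta$ if $f$ is homogeneous, the projection of almost every point has algebraic degree $D(f)$ and Galois group $S_{D(f)}$. If $D(f)\geq5$, it then cannot be computed from radicals and equations of lower degree. An example shows that the finitely many exceptional weights cannot be dropped from the degree bound.

For the inner product, the set $\{F\neq0\}$ has the homotopy type of two spheres, and \eqref{e:main} reads $5=1+4$. So the quintic of \cite{BLW} is forced by topology. Equality also holds for products of real linear forms and for determinants. Nonzero trilinear forms have $D\geq17$, and the trilinear analogue $\sum_{i=1}^kx_iy_iz_i$ of the inner product has $D\geq4\cdot5^k-3$. Finally, $D(f)\leq5$ holds only for quadratics whose Hessian has at most two distinct nonzero eigenvalues, and for cubics in one coordinate plus a linear function.

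For all but finitely many $\beta$, the number $D(f)$ is the Euclidean distance degree \cite{DHOST} of $\gra f$. That degree can be expressed through Euler characteristics of complex varieties \cite{MRW}, and it is a mixed volume when the coefficients are generic \cite{BSW}. We know of no earlier lower bound for arbitrary polynomial graphs. The classical bound by the Betti numbers of the real variety itself gives only $1$, because a graph is contractible. The closest precedent for our counting argument is Maccioni's topological lower bound for the number of real eigenvectors of binary and ternary forms \cite{Maccioni}. The curve on which we count is a complex version of the tangency curve of polynomial optimization \cite{HP}. The use of Galois theory to exclude formulas in geometric optimization goes back at least to Bajaj \cite{Bajaj}. A large degree does not by itself exclude simple formulas: Duff and Lee \cite{DL} discuss a nearest point problem of degree $8$ that reduces to equations of degree at most $3$. We obtain the full symmetric group from a theorem of Pirola and Schlesinger \cite{PS}.

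Section~\ref{s:aux} defines $D(f)$ and identifies it with the degree of a plane curve. Section~\ref{s:main} contains the main theorem and examples. The cases of equality, multilinear forms and the classification are treated in Section~\ref{s:further}.

We write $S$ for the unit sphere of $X$ and extend $\scal\cdot\cdot$ bilinearly to $\CC^n$. If $g$ is meromorphic on a compact Riemann surface, then $p_P(g)\geq0$ is its pole order at $P$, and $\deg g=\sum_Pp_P(g)$.

\section{Auxiliary results}\label{s:aux}

Set $\tau:=1/\beta^2$. If $(x,f(x))$ is a nearest point to $(a,c)$, then $x$ and the multiplier $\lambda:=\beta^2(f(x)-c)$ satisfy
\begin{equation}\label{e:kkt}
\Psi(x,\lambda):=x+\lambda\nabla f(x)=a,\qquad f(x)-\tau\lambda=c.
\end{equation}
A solution of \eqref{e:kkt} is \emph{nondegenerate} if the Jacobian with respect to $(x,\lambda)$ is invertible there.

\begin{definition}
The \emph{projection degree} $D(f)$ is the largest number of nondegenerate solutions $(x,\lambda)\in\CC^{n+1}$ of \eqref{e:kkt}, as $(a,c,\tau)$ ranges over $\CC^{n+2}$.
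\end{definition}

This number is finite by B\'ezout's theorem.

\begin{proposition}[monotonicity]\label{p:mono}
\leavevmode
\begin{enumerate}
\item Replacing $f$ by $\kappa f(\sigma Ux+x_1)+\kappa'$, with $U$ orthogonal and $\kappa\sigma\neq0$, does not change $D(f)$.
\item If polynomials $f_j$ of bounded degree converge to $g$, then $D(g)\leq\liminf_j D(f_j)$. In particular, $D(F)\leq D(f)$.
\item If $V\subseteq X$ is a linear subspace with $\nabla f(V)\subseteq V$, then $D(f|_V)\leq D(f)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): The substitution $x'=\sigma Ux+x_1$, $\lambda'=\kappa\sigma^2\lambda$ turns the new system into \eqref{e:kkt} with $\tau'=\tau/(\kappa\sigma)^2$.

(ii): Nondegenerate solutions persist under small perturbations, and $R^{-d}f(R\,\cdot)\to F$ as $R\to\infty$.

(iii): Choose parameters for which the system for $f|_V$ has $D(f|_V)$ nondegenerate solutions. These also solve \eqref{e:kkt}. For $x\in V$, the symmetric matrix $\nabla^2f(x)$ preserves $V$ and $V^\perp$, and this extends to the complexifications. So the Jacobian of \eqref{e:kkt} is block diagonal. One block is the Jacobian for $f|_V$, and the other is $(\Id+\lambda\nabla^2f(x))|_{V^\perp}$. The determinant of the second block is a polynomial in $(x,\lambda)$ that equals $1$ for $\lambda=0$. Each solution is a locally biholomorphic function of the parameters $(a,c)$ of the restricted system. Hence a small change of these parameters moves all solutions off the zero set of that polynomial.
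\end{proof}

Next we show that the unknown $x$ can be eliminated without loss. In the field $\KK:=\CC(x,\lambda)$, put $A:=\Psi(x,\lambda)$ and $T:=f(x)$. Since $\det(\Id+\lambda\nabla^2f)\not\equiv0$, the elements $A_1,\dots,A_n,\lambda$ form a transcendence basis. Their partial derivatives extend uniquely to commuting derivations $\partial_{A_i},\partial_\lambda$ of $\KK$, and these commute with traces to subfields containing $\CC(A,\lambda)$.

\begin{proposition}\label{p:field}
The field $\CC(A)$ is algebraically closed in $\KK$, we have $\KK=\CC(A,T,\lambda)$, and
\begin{equation}\label{e:hj}
\partial_\lambda x=-\nabla_AT.
\end{equation}
\end{proposition}

\begin{proof}
The equation $x+\lambda\nabla f(x)=A$ has a formal solution $x\in\CC[A][[\lambda]]^n$. This embeds $\KK$ in $\CC(A)((\lambda))$, in which $\CC(A)$ is algebraically closed.

Let $v:=\lambda T+\frac12\scal{x-A}{x-A}$. Then $\mathrm dv=T\,\mathrm d\lambda-\scal{x-A}{\mathrm dA}$, and \eqref{e:hj} is the equality of the mixed derivatives of $v$.

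The derivations preserve $\LL:=\CC(A,T,\lambda)$, so $\partial_\lambda x_i\in\LL$ by \eqref{e:hj}. Hence $z:=x_i-\Tr_{\KK/\LL}(x_i)/[\KK:\LL]$ satisfies $\partial_\lambda z=0$. Differentiating the monic minimal polynomial of $z$ over $\CC(A,\lambda)$ shows that its coefficients lie in $\CC(A)$. Thus $z\in\CC(A)$ and $x_i\in\LL$.
\end{proof}

Let $Q$ be the irreducible complex polynomial in $n+2$ variables with $Q(A,T,\lambda)=0$. It is unique up to a scalar, and we may take its coefficients in the field generated by those of $f$. We call $a\in\CC^n$ \emph{general} if it lies outside a suitable proper algebraic subset that depends only on $f$. Real general points are dense in $X$.

\begin{proposition}[the critical curve]\label{p:curve}
For general $a$, the set $\Gamma_a:=\Psi^{-1}(a)\subseteq\CC^{n+1}$ is a smooth irreducible curve, and $(x,\lambda)\mapsto(f(x),\lambda)$ maps it birationally onto the irreducible plane curve $Q(a,\cdot,\cdot)=0$. This plane curve has degree $D(f)$. If $Y_a$ is the compact Riemann surface that completes $\Gamma_a$, and $\varphi:=f(x)$ on $Y_a$, then
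\begin{equation}\label{e:poles}
D(f)=\sum_{P\in Y_a}\max\{p_P(\varphi),p_P(\lambda)\}.
\end{equation}
\end{proposition}

\begin{proof}
By Proposition~\ref{p:field}, $Q$ is absolutely irreducible as a polynomial in its last two variables over $\CC(A)$. By the Bertini--Noether theorem \cite[Proposition~9.4.3]{FJ}, $Q(a,\cdot,\cdot)$ is irreducible for general $a$. It then also has the same total and partial degrees as $Q$ in these two variables.

A general $a$ is a regular value of $\Psi$, so $\Gamma_a$ is a smooth curve; it contains $(a,0)$. By Proposition~\ref{p:field}, $x$ is a rational function of $(A,T,\lambda)$. The denominator vanishes on a set of dimension at most $n$ in $\CC^{n+1}$, and this set meets a general fibre $\Gamma_a$ in finitely many points. Away from these points, the map to the plane curve is injective. Hence $\Gamma_a$ is irreducible and the map is birational.

The right side $\Delta$ of \eqref{e:poles} is the intersection number of the plane curve with the line at infinity. So it is the degree of that curve and does not depend on the general point $a$. The nondegenerate solutions of \eqref{e:kkt} are the simple zeros of $\varphi-\tau\lambda-c$ on $\Gamma_a$. There are at most $\Delta$ of them. For all but finitely many $\tau$ we have $\deg(\varphi-\tau\lambda)=\Delta$, and then there are exactly $\Delta$ for all but finitely many $c$. Nondegenerate solutions persist when $a$ is perturbed, so a non-general $a$ cannot have more. Thus $D(f)=\Delta$.
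\end{proof}

We shall use two known results.

\begin{fact}[Morse inequality]\label{f:morse}
(See \cite[\S5]{Milnor}.) Let $r$ be a regular value of a smooth function $g$ on a closed manifold. If the critical points of $g$ in $\{g\geq r\}$ are nondegenerate, then there are at least $\dim H_*(\{g\geq r\};\ZZ/2)$ of them.
\end{fact}

\begin{fact}[Pirola--Schlesinger]\label{f:ps}
(See \cite[Theorem~3.6]{PS}.) Consider an irreducible reduced curve of degree $D\geq2$ in $\mathbb P^2(\CC)$, with arbitrary singularities. For all but finitely many points off the curve, the linear projection of the curve from that point has Galois group $S_D$.
\end{fact}

\section{Lower bounds for the projection onto a graph}\label{s:main}

Let $N(F)$ be the number of nondegenerate critical points of $F|_S$ at which $F\neq0$. Fix a countable field $K\subseteq\CC$ that contains $\beta$ and the coefficients of $f$; it may contain any other constants that a formula uses. A point $(a_0,c_0)\in X\times\RR$ is \emph{$K$-generic} if its coordinates are algebraically independent over $K$. Almost every point is $K$-generic.

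\begin{theorem}\label{t:main}
Let $f$ be a real polynomial of degree $d\geq2$.
\begin{enumerate}
\item We have $D(f)\geq2d-1$ and
\[
D(f)\geq1+(d-1)\max\{b(F),N(F)\}.
\]
\item There is a finite set $E\subseteq\left]0,\infty\right[$, depending only on $f$ and empty if $f$ is homogeneous, with the following property. Let $\beta\notin E$, let $(a_0,c_0)$ be $K$-generic, and let $(x,\gamma)$ be a nearest point to it in $\gra f$. Then the minimal polynomial of $\gamma$ over $K(a_0,c_0)$ has degree $D(f)$ and Galois group $S_{D(f)}$.
\item For every $\beta>0$, including $\beta\in E$, and every $K$-generic point, that minimal polynomial has degree at least $d\,b(F)/2$.
\end{enumerate}
\end{theorem}

The three parts are proved in Sections~\ref{s:i}--\ref{s:iii}.

\subsection{Part (i): counting points at infinity}\label{s:i}

Fix a real general $a$. We call $P\in Y_a$ \emph{dominant of order} $m\geq1$ if, in a local coordinate $\zeta$ at $P$,
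\begin{equation}\label{e:dom}
x=\zeta^{-m}\big(u+O(\zeta)\big)\quad\text{with}\quad F(u)\neq0.
\end{equation}
Let $M$ be the sum of the orders of all dominant points.

\medskip\noindent\textbf{Step 1: $D(f)\geq1+2(d-1)M$.}
At a dominant point, $\varphi$ has a pole of order $dm$. Also $\nabla f(x)=\zeta^{-(d-1)m}(\nabla F(u)+O(\zeta))$, and $\nabla F(u)\neq0$ because $\scal u{\nabla F(u)}=dF(u)$. The identity $x-a=-\lambda\nabla f(x)$ now shows that $\lambda$ has order exactly $(d-2)m\geq0$ there. In addition, $\lambda$ has a simple zero at $(a,0)$. Since $\deg\lambda$ is also the number of zeros of $\lambda$,
\begin{equation}\label{e:deglam}
\deg\lambda\geq1+(d-2)M.
\end{equation}
No dominant point is a pole of $\lambda$, so \eqref{e:poles} gives
\begin{equation}\label{e:sum}
D(f)\geq\deg\lambda+dM\geq1+2(d-1)M.
\end{equation}
The first inequality is an equality exactly when $p_P(\varphi)\leq p_P(\lambda)$ at every non-dominant $P$.

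\medskip\noindent\textbf{Step 2: critical points on large spheres.}
Define $f_R\colon S\to\RR$ by $f_R(w):=R^{-d}f(a+Rw)$. Then $f_R\to F|_S$ in $C^2$ as $R\to\infty$. Let $\varepsilon>0$. We claim that, for all large $R$, the function $f_R$ has at most $2M$ critical points in $\{|F|\geq\varepsilon\}$, and that they are nondegenerate.

Let $w$ be such a point and put $x:=a+Rw$. Then $\nabla f(x)=\kappa(x-a)$ for some $\kappa$. For large $R$ we have $\kappa\neq0$, because $\scal{\nabla f(x)}w=R^{d-1}(dF(w)+O(1/R))$. With $\lambda:=-1/\kappa$ we obtain a point $(x,\lambda)\in\Gamma_a$ at which the meromorphic function
\[
\rho:=\scal{x-a}{x-a}
\]
equals $R^2$. If $\rho$ is constant, there are no such points for large $R$. Otherwise, for large $R$, all solutions of $\rho=R^2$ are simple and lie near the poles of $\rho$, and their number near a pole is the order of that pole.

At a pole of $\rho$ we can write $x=\zeta^{-m}(u+O(\zeta))$ with $u\neq0$ and $m\geq1$, and the pole has order at most $2m$. If $F(u)=0$, then $|F(x-a)|/\|x-a\|^d$ tends to $0$ at this pole, where $\|\cdot\|$ is the Hermitian norm. So none of our points is near it. Hence our points approach dominant points as $R\to\infty$, and there are at most $2M$ of them.

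Let $\xi\perp x-a$ be a null vector of the Hessian of $f_R$ at $w$. Then $(\nabla^2f(x)-\kappa\Id)\xi$ is a multiple of $x-a$, so
\[
(\Id+\lambda\nabla^2f(x))\xi+\eta\nabla f(x)=0
\]
for some $\eta$. Thus $(\xi,\eta)$ is tangent to $\Gamma_a$ and is annihilated by $\mathrm d\rho$. The solution of $\rho=R^2$ is simple, so $\xi=0$. This proves the claim.

\medskip\noindent\textbf{Step 3: Morse theory.}
The polynomial $F$ has finitely many critical values on $S$. Choose $\varepsilon>0$ such that none has absolute value in $\left]0,3\varepsilon\right]$. Then the inclusion of $\{|F|\geq3\varepsilon\}$ in $\{F\neq0\}$, both taken in $S$, is a homotopy equivalence. Take $R$ so large that Step~2 applies and $|f_R-F|<\varepsilon/2$ on $S$. Choose $r\in\left]3\varepsilon/2,5\varepsilon/2\right[$ such that $\pm r$ are regular values of $f_R$. Then
\[
\{|F|\geq3\varepsilon\}\subseteq\{|f_R|\geq r\}\subseteq\{|F|\geq\varepsilon\}\subseteq\{F\neq0\}.
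\]
Hence the homology of $\{|f_R|\geq r\}$ has dimension at least $b(F)$. Fact~\ref{f:morse}, applied to $f_R$ and $-f_R$, and Step~2 give $b(F)\leq2M$. The nondegenerate critical points of $F|_S$ persist for $f_R$, so Step~2 also gives $N(F)\leq2M$. Thus
\begin{equation}\label{e:M}
2M\geq\max\{b(F),N(F)\}.
\end{equation}
In particular $M\geq1$, because $b(F)\geq1$. Part (i) follows from \eqref{e:sum}. \qed

\subsection{Part (ii): the Galois group}\label{s:ii}

Write $D:=D(f)\geq3$. Regard $a$ and $c$ as indeterminates, and put
\[
q_\tau(a,c,\lambda):=Q(a,c+\tau\lambda,\lambda).
\]
Its degree in $\lambda$ is at most $D$. Fix a real general point $\bar a$. On the plane curve $Q(\bar a,\cdot,\cdot)=0$, the function $\varphi-\tau\lambda$ is the projection from the point $[\tau:1:0]$ at infinity. By Proposition~\ref{p:curve} and Fact~\ref{f:ps}, for all but finitely many $\tau$ the polynomial $q_\tau(\bar a,c,\cdot)$ has degree $D$ and Galois group $S_D$ over $\CC(c)$. Under a specialization that preserves degree and separability, the new Galois group embeds in the old one \cite[Chapter~VII, \S2]{Lang}. So, for these $\tau$, the polynomial $q_\tau$ has degree $D$ in $\lambda$ and Galois group $S_D$ over $\CC(a,c)$. Let $E$ be the finite set of those $\beta>0$ for which this last statement fails with $\tau=1/\beta^2$.

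Suppose that $f$ is homogeneous and $\sigma>0$. The substitution $(x,\lambda)\mapsto(\sigma x,\sigma^{2-d}\lambda)$ sends $(A,T)$ to $(\sigma A,\sigma^dT)$. By the uniqueness of $Q$, the polynomial $q_\tau(a,c,\lambda)$ is a constant multiple of
\[
q_{\sigma^{2d-2}\tau}(\sigma a,\sigma^dc,\sigma^{2-d}\lambda).
\]
So the degree and the group are the same for all $\tau>0$, and $E=\varnothing$.

Now let $\beta\notin E$. The coefficients of $q_\tau$ lie in $K$, and its group over $K(a,c)$ contains its group over $\CC(a,c)$. Since $K(a_0,c_0)\cong K(a,c)$, the polynomial $q_\tau(a_0,c_0,\cdot)$ has degree $D$ and group $S_D$ over $K(a_0,c_0)$. By \eqref{e:kkt}, the multiplier $\lambda$ of the nearest point is one of its roots, and $\gamma=c_0+\tau\lambda$. \qed

\subsection{Part (iii): arbitrary weights}\label{s:iii}

For every $\tau$, the polynomial $q_\tau$ arises from $Q$ by an invertible linear substitution, so it is irreducible. By Proposition~\ref{p:curve}, the degree of $q_\tau(\bar a,c,\cdot)$ is the degree of $\varphi-\tau\lambda$ on $Y_{\bar a}$. The dominant points contribute poles of total order $dM\geq d\,b(F)/2$. So $q_\tau$ has at least this degree in $\lambda$, and it is irreducible over $K(a,c)$ by Gauss's lemma. We conclude as in Section~\ref{s:ii}. \qed

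\begin{corollary}[no simpler formula]\label{c:rad}
In the setting of Theorem~\ref{t:main}(ii), suppose that $D(f)\geq5$. Then $\gamma$ lies in no field obtained from $K(a_0,c_0)$ by finitely many steps, each of which adjoins a radical or a root of a polynomial of degree less than $D(f)$.
\end{corollary}

\begin{proof}
Write $D:=D(f)$. We may adjoin a whole splitting field at each step. The Galois group of a step is then solvable or has order at most $(D-1)!<D!/2$. So it has neither $S_D$ nor the alternating group $\mathfrak A_D$ as a quotient. Each step replaces the group of the minimal polynomial of $\gamma$ by a normal subgroup, and the resulting quotient is a quotient of the group of the step. Since $\mathfrak A_D$ is simple, the group therefore always contains $\mathfrak A_D$. So the polynomial stays irreducible.
\end{proof}

We now apply the theorem to some particular polynomials.

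\begin{example}[quadratics]\label{x:quad}
Let $d=2$, and let $h_1,\dots,h_r$ be the distinct nonzero eigenvalues of $H:=\nabla^2f$. After a translation and the removal of a constant, $f(x)=\frac12\scal x{Hx}+\scal ex$ with $He=0$. Let $a_j$ be the component of a real general $a$ in the $j$th eigenspace. Then $\lambda$ parametrizes $Y_a$, and
\[
\varphi=\sum_{j=1}^r\frac{h_j\|a_j\|^2}{2(1+\lambda h_j)^2}+\scal ea-\lambda\|e\|^2.
\]
So \eqref{e:poles} gives the classical value $D(f)=2r+1$.

For $f(x,y)=\scal xy/\alpha$ on $\RR^k\times\RR^k$ we have $r=2$. Each of the sets $\{f>0\}$ and $\{f<0\}$ is homotopy equivalent to the sphere $S^{k-1}$, so $b(F)=4$ and \eqref{e:main} is an equality. Since $f$ is homogeneous, Corollary~\ref{c:rad} applies for every $\beta$. Thus, for all $\alpha\neq0$ and $\beta>0$, the quintic of \cite[Theorem~4.1(i)]{BLW} is unsolvable by radicals at almost every point.
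\end{example}

\begin{example}[growth with the dimension]\label{x:cubic}
Let $F$ be a cubic form, and let $w\neq0$ be a real solution of $\nabla F(w)=w$ for which $\Id-\nabla^2F(w)$ is invertible. Then $F(w)=\|w\|^2/3$ and $\nabla^2F(w)w=2w$. The points $\pm w/\|w\|$ are critical for $F|_S$, with Hessians $\pm(\nabla^2F(w)-\Id)/\|w\|$ on $w^\perp$, so they are nondegenerate. Different solutions span different lines. If there are $s$ such solutions, Theorem~\ref{t:main}(i) gives
\begin{equation}\label{e:idem}
D(F)\geq1+4s.
\end{equation}
\begin{enumerate}
\item Let $F=\sum_{i=1}^kx_iy_iz_i$. In each block, the equation $\nabla F(w)=w$ is solved by $0$ and by the four sign vectors with product $1$. At a sign vector, the corresponding block of $\Id-\nabla^2F$ has eigenvalues $-1,2,2$. So $s=5^k-1$ and $D(F)\geq4\cdot5^k-3$.
\item Let $f(x,y,W)=\scal x{Wy}$ with $x,y\in\RR^k$ and $W\in\RR^{k\times k}$; this is a linear network with two layers. For $W_0:=\operatorname{diag}(1,\dots,k)$ we have $R^{-1}f(x,y,W+RW_0)\to\scal x{W_0y}$. Proposition~\ref{p:mono} and Example~\ref{x:quad} give $D(f)\geq4k+1$.
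\end{enumerate}
In contrast with the inner product, neither constraint has a projection formula whose degree is bounded independently of $k$.
\end{example}

\begin{example}[an exceptional weight]\label{x:exc}
Let $f(x,y)=y\,g(x)$ on $\RR^2$, where $g(x)=x^3+3x$. The set $\{x^3y\neq0\}$ consists of four quadrants, so $D(f)\geq13$. The real solutions of \eqref{e:kkt} satisfy
\[
\lambda=\frac{a_2g-c}{g^2+\tau},\qquad y=\frac{\tau a_2+cg}{g^2+\tau},\qquad
(x-a_1)(g^2+\tau)^2+(a_2g-c)(\tau a_2+cg)g'=0.
\]
The last equation has degree $13$. But $g^2+4=(x^2+1)^2(x^2+4)$ and $g'=3(x^2+1)$. So for $\beta=1/2$ we may cancel the factor $x^2+1$, and the nearest point has degree at most $11$. Hence $1/2\in E$.
\end{example}

\section{Further results}\label{s:further}

The bound \eqref{e:main} is attained in every degree and every dimension. The chamber count in the next proof adapts a standard argument for hyperplane arrangements; see \cite{Varchenko}. The reduction to diagonal matrices is as in \cite{BD,DLOT}.

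\begin{theorem}[sharpness]\label{t:sharp}
Equality holds in \eqref{e:main} in the following cases.
\begin{enumerate}
\item If $f=\ell_1\cdots\ell_d$ is a product of nonzero real linear forms, with repetitions allowed, and $\{f\neq0\}$ has $\nu$ connected components, then $D(f)=1+(d-1)\nu$.
\item If $f=\det$ on $\RR^{d\times d}$ with the Frobenius norm, then $D(f)=1+(d-1)2^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): The components are convex, so $b(f)=\nu$. Write $\ell_i=\scal{e_i}\cdot$, and fix a real general $a$ with $f(a)\neq0$. The function $\mu:=\lambda\varphi$ on $Y_a$ is nonconstant, and
\begin{equation}\label{e:arr}
x+\mu\sum_{i=1}^d\frac{e_i}{\ell_i(x)}=a.
\end{equation}
Consider a point of $\Gamma_a$ at which $\mu$ is real and negative, and put $y:=\operatorname{Im}x$. Pairing the imaginary part of \eqref{e:arr} with $y$ gives
\[
\|y\|^2+|\mu|\sum_i\frac{\ell_i(y)^2}{|\ell_i(x)|^2}=0.
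\]
So $x$ is real. It is a critical point of $\frac12\|x-a\|^2+\mu\sum_i\log|\ell_i(x)|$, which is strictly convex on each component. Thus each negative value of $\mu$ is taken at most $\nu$ times on $\Gamma_a$, and $\deg\mu\leq\nu$. On the other hand, $\mu$ has a pole of order $2m$ at each dominant point of order $m$, and $2M\geq\nu$ by \eqref{e:M}. Hence $2M=\nu$, and $\mu$ has no other poles.

Let $P$ be non-dominant, so that $\mu$ is finite at $P$. Let $W$ be the span of those $e_i$ for which $\ell_i(x)$ vanishes at $P$. The component of $x$ in $W$ tends to $0$ at $P$. Projecting \eqref{e:arr} onto $W^\perp$ shows that the other component stays bounded. So $x$ and $\varphi$ are finite at $P$. If moreover $\lambda(P)=0$, then $P=(a,0)$. Therefore \eqref{e:deglam} and \eqref{e:sum} are equalities.

(ii): The set $\{\det\neq0\}$ is homotopy equivalent to $O(d)$, whose total mod $2$ Betti number is $2^d$. It remains to bound $D(f)$ from above. Choose a real general matrix $a$ with distinct singular values, and choose $c,\tau$ such that \eqref{e:kkt} has $D(f)$ nondegenerate solutions. Multiplying on both sides by rotations, we may assume that $a=\operatorname{diag}(a_1,\dots,a_d)$ with distinct $a_i^2$. If $x+\lambda\nabla\det(x)=a$, then the matrices
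\[
ax^\intercal=xx^\intercal+\lambda\det(x)\Id,\qquad x^\intercal a=x^\intercal x+\lambda\det(x)\Id
\]
are symmetric. This gives $(a_i^2-a_j^2)x_{ij}=0$, so $x$ is diagonal. By the block structure in the proof of Proposition~\ref{p:mono}(iii), all these solutions are nondegenerate for the restriction $t_1\cdots t_d$ of $\det$ to the diagonal matrices. By (i), there are at most $1+(d-1)2^d$ of them.
\end{proof}

\begin{corollary}[multilinear constraints]\label{c:multi}
Suppose that $X=X_1\times\dots\times X_d$ is an orthogonal product and that the leading form $F$ is linear in each of the $d$ blocks. Then
\[
D(f)\geq1+(d-1)2^d,
\]
with equality for $x_1\cdots x_d$ and for the determinant.
\end{corollary}

\begin{proof}
Let $(u_1,\dots,u_d)$ maximize $F$ over the product of the unit spheres, with value $\sigma>0$. The $j$th partial gradient of $F$ at this point is $\sigma u_j$. By multilinearity, $V:=\RR u_1\times\dots\times\RR u_d$ satisfies $\nabla F(V)\subseteq V$, and $F|_V=\sigma t_1\cdots t_d$. Apply Proposition~\ref{p:mono} and Theorem~\ref{t:sharp}.
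\end{proof}

We can now say exactly how far cubic and quintic formulas reach. When $d=2$, let $r$ be the number of distinct nonzero eigenvalues of $\nabla^2f$.

\begin{theorem}[classification]\label{t:class}
Let $d\geq2$. Then $D(f)\leq5$ if and only if one of the following holds.
\begin{enumerate}
\item $d=2$ and $r=1$. Then $D(f)=3$.
\item $d=2$ and $r=2$. Then $D(f)=5$.
\item $f(x)=p(\scal ux)+\scal ex$, where $p$ is a univariate cubic, $\|u\|=1$ and $e\perp u$. Then $D(f)=5$.
\end{enumerate}
Consequently, for $\beta\notin E$, the projection of a $K$-generic point is expressible by radicals if and only if (i) holds.
\end{theorem}

\begin{proof}
Example~\ref{x:quad} covers $d=2$, and $d\geq4$ gives $D(f)\geq7$. So let $d=3$; then $D(f)\geq5$. In case (iii), the coordinate $t:=\scal ux$ parametrizes $Y_a$, with
\[
\lambda=\frac{\scal ua-t}{p'(t)},\qquad \varphi=p(t)+\scal ea-\lambda\|e\|^2.
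\]
So \eqref{e:poles} gives $D(f)=3+2$. Conversely, suppose that $D(f)=5$. Then $D(F)=5$ as well, by Proposition~\ref{p:mono}(ii) and Theorem~\ref{t:main}(i).

\medskip\noindent\textbf{Step 1: a trace without poles.}
This step applies to both $f$ and $F$. By \eqref{e:sum}, for every real general $a$ we have $M=1$, $\deg\lambda=2$, and
\begin{equation}\label{e:tame}
p_P(\varphi)\leq p_P(\lambda)\quad\text{at every non-dominant }P.
\end{equation}
Thus $[\KK:\CC(A,\lambda)]=2$. Let $\Sigma$ and $\Theta$ be the traces of $x$ and $T$ to $\CC(A,\lambda)$. So $\Sigma(a,\lambda)$ is the sum of the two solutions $x$ of $\Psi(x,\lambda)=a$.

The dominant point is a zero of $\lambda$. Hence, by \eqref{e:tame}, $\Theta(a,\cdot)$ has no pole in $\CC\smallsetminus\{0\}$. This holds for a Zariski dense set of $a$, so $\Theta$ is a Laurent polynomial in $\lambda$ over $\CC(A)$. By \eqref{e:hj}, so is $\partial_\lambda\Sigma=-\nabla_A\Theta$. Differentiation does not remove poles, and therefore
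\begin{equation}\label{e:laurent}
\Sigma\in\CC(A)[\lambda,\lambda^{-1}]^n.
\end{equation}

\medskip\noindent\textbf{Step 2: the leading form has a nondegenerate maximum.}
In Steps 2 and 3 we work with $F$ in place of $f$. Scale so that $\max_SF=1/3$, and let $\mathcal M\subseteq S$ be the set of maximizers. Then $\nabla F(w)=w$ on $\mathcal M$, and $-\mathcal M$ is the set of minimizers.

Fix a real general $a$. Uniformly on $S$,
\[
R^{-3}F(a+Rw)=F(w)+R^{-1}\scal{\nabla F(w)}a+O(R^{-2}).
\]
So, as $R\to\infty$, the maximizers of the left side have a limit point $w_+\in\mathcal M$ that maximizes $\scal\cdot a$ on $\mathcal M$. Its minimizers have a limit point $-w_-$, where $w_-\in\mathcal M$ minimizes $\scal\cdot a$ on $\mathcal M$. By Step~2 of Section~\ref{s:i}, the corresponding points of $\Gamma_a$ tend to the unique dominant point $P$. Hence both $w_+$ and $w_-$ are multiples of the leading vector in \eqref{e:dom}. Since $F$ is odd, $w_+=w_-$. Thus $\scal\cdot a$ is constant on $\mathcal M$ for a dense set of $a$, and $\mathcal M$ is a single point $u$.

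Let $H:=\nabla^2F(u)$. Then $Hu=2u$, and the eigenvalues of $H$ on $u^\perp$ are at most $1$. At $P$, the function $\lambda$ is a local coordinate and $x=\kappa u/\lambda+z+O(\lambda)$ with $\kappa\neq0$. Substitution in $x+\lambda\nabla F(x)=a$ gives $\kappa=-1$ and $(\Id-H)z=a$. As this is solvable for a dense set of $a$, the matrix $\Id-H$ is invertible. So the eigenvalues of $H$ on $u^\perp$ are less than $1$.

\medskip\noindent\textbf{Step 3: the leading form is a cube.}
Let $H\xi=h\xi$ with $0\neq\xi\perp u$. For all but finitely many $\lambda$, the equation $x+\lambda\nabla F(x)=u$ has two distinct solutions $t_1u$ and $t_2u$, where $t_i+\lambda t_i^2=1$, and the Jacobians $\Id+\lambda t_iH$ are invertible. These solutions continue holomorphically in $(a,\lambda)$, and their sum is $\Sigma$. So $\Sigma(\cdot,\lambda)$ is holomorphic near $u$ for all such $\lambda$. By interpolation in $\lambda$, the coefficients of the Laurent polynomial \eqref{e:laurent} are holomorphic near $u$. Hence the derivative of $\Sigma(\cdot,\lambda)$ at $u$ in the direction $\xi$ is a Laurent polynomial in $\lambda$. Since $t_1+t_2=t_1t_2=-1/\lambda$, this derivative is
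\[
\Big(\frac1{1+\lambda t_1h}+\frac1{1+\lambda t_2h}\Big)\xi=\frac{2-h}{1-h-h^2\lambda}\,\xi.
\]
As $h<1$, it has a pole at a nonzero $\lambda$ unless $h=0$. Thus $H$ vanishes on $u^\perp$, and
\[
F(tu+y)=t^3/3+F(y)\qquad(y\perp u).
\]
Suppose that $F\not\equiv0$ on $u^\perp$, and let $u'$ maximize $F$ on $S\cap u^\perp$. The span $V$ of $u$ and $u'$ satisfies $\nabla F(V)\subseteq V$, and $F(tu+t'u')=(t^3+\kappa t'^3)/3$ with $\kappa>0$. For this binary cubic, \eqref{e:idem} applies with $s=3$. So $D(F)\geq13$ by Proposition~\ref{p:mono}(iii), a contradiction. Hence $F(tu+y)=t^3/3$.

\medskip\noindent\textbf{Step 4: the lower-order terms.}
We can now write, for $y\perp u$,
\[
f(tu+y)=p(t)+t\scal wy+\tfrac12\scal y{By}+\scal ey.
\]
Here $p(t)=t^3/3+p_2t^2+p_1t+p_0$, the vectors $w,e$ lie in $u^\perp$, and $B$ is symmetric on $u^\perp$. Let $a=a_1u+a'$ be real and general, with $a'\perp u$, and put $J:=(\Id+\lambda B)^{-1}$. The equation $\Psi=a$ becomes $y=J(a'-\lambda e-\lambda tw)$ together with
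\begin{equation}\label{e:tquad}
\lambda t^2+\big(1+2p_2\lambda-\lambda^2\scal w{Jw}\big)t+\lambda p_1-a_1+\lambda\scal w{J(a'-\lambda e)}=0.
\end{equation}
The sum of the two roots is $\lambda\scal w{Jw}-2p_2-1/\lambda$. By \eqref{e:laurent} it has no pole in $\CC\smallsetminus\{0\}$, and diagonalizing $B$ shows that $Bw=0$. The component of $\Sigma$ in the range of $B$ is then that of $2J(a'-\lambda e)$. For general $a$, it has a pole at $-1/h$ for each nonzero eigenvalue $h$ of $B$. So $B=0$.

Suppose that $w\neq0$. With $t=\lambda\theta$, equation \eqref{e:tquad} reads $\theta^2-\|w\|^2\theta+O(1/\lambda)=0$ as $\lambda\to\infty$. Its simple root $\theta=\|w\|^2$ gives a point of $Y_a$ with local coordinate $1/\lambda$, at which
\[
t=\|w\|^2\lambda+O(1),\qquad y=-\|w\|^2\lambda^2w+O(\lambda),\qquad \varphi=-\tfrac23\|w\|^6\lambda^3+O(\lambda^2).
\]
This point is a pole of $\lambda$, so it is not dominant, and it violates \eqref{e:tame}. Hence $w=0$, and $f$ has the form (iii).

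\medskip
It remains to prove the last assertion. If (i) fails, then $D(f)\geq5$ and Corollary~\ref{c:rad} applies. If (i) holds, then the multiplier $\lambda$ has degree $3$ over $K(a_0,c_0)$ and is given by Cardano's formula. The only nonzero eigenvalue of $\nabla^2f$ lies in $K$, so $\Id+\lambda\nabla^2f$ is invertible. Thus $x=(\Id+\lambda\nabla^2f)^{-1}(a_0-\lambda\nabla f(0))$ is expressible by radicals too.
\end{proof}

\begin{remark}[level sets]
Section~\ref{s:i} also shows that $\deg\varphi\geq dM\geq d\,b(F)/2$. The simple solutions of $\varphi=c$ on $\Gamma_a$ are nondegenerate critical points of the squared distance from $a$ to $\{f=c\}$. So, for all but finitely many $c$, this level set has Euclidean distance degree at least $d\,b(F)/2$. For the inner product the bound is $4$, which matches the quartic for hyperbolas in \cite{BLWhyp}. For the determinant it is $d\,2^{d-1}$, which is the exact value found by Baaijens and Draisma \cite[Theorem~4.1]{BD}.
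\end{remark}

\end{document}
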